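# RinG: Ring Gifts with Refusal Lead Three or More No-Regret Learners to the α-Fair Optimum of Mixed-Motive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether gifts and gift refusal can guarantee fair cooperation when all agents learn at once. We propose RinG, a binding, budget-balanced gifting rule that never reads a reward. It applies to every finite, finite-horizon partially observable Markov game with $n\ge3$ agents, provided that plans can be announced and trajectories are logged.

Under RinG, the loss in collective return is at most the sum of the agents' average regrets, whichever learning algorithms they use. Suppose further that each agent weights its gifts by the $\alpha$-th power of its own running return, truncated at a sufficiently low floor. Then the average extrinsic returns of no-regret learners converge to the global $\alpha$-fair optimum, for every finite $\alpha>0$. If $n\ge4$ and policies and gifts are learned by separate no-regret learners, every agent's average net gift also vanishes.

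We prove two converses for finite, memoryless schemes that do not read rewards. Without refusal, no such scheme guarantees more than $1/n$ of the $\alpha$-fair optimum for $\alpha>1$. With two agents, every balanced scheme can lose $\Omega(\sqrt\rho)$ at average regret $\rho$.

## 1 Introduction

In mixed-motive games (MMGs), self-interested learners often settle on outcomes that are bad for all of them. Gifting addresses this by letting agents transfer reward [1–4]. Byeon et al. [5] observed that it can also lock an agent into a role in which it lives on gifts and earns nothing itself. Their method, AGiR, lets the agent discount incoming gifts in its learning signal, and it improves $\alpha$-fairness in most of their experiments.

Their theory covers fixed policies and a single update in the Iterated Prisoner's Dilemma. It leaves simultaneous learning in general MMGs open. The underlying question is how much refusal can achieve. Can one private scalar per agent, computed from that agent's own rewards, bring a group of arbitrary learners to the fairest outcome of an arbitrary game?

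We show that it can, given the right base gifting rule. In **Rin**g **G**ifting (**RinG**), each agent proposes the plan for one of several parallel episodes. Each agent also sets gifts for two others and gains by finding where their episodes differ. The rule needs at least three agents, announced plans, logged trajectories and binding gifts. It uses neither the rewards nor the transition model.

We make three contributions.

1. Under these conditions, the distance from the global optimum is at most the total average regret plus a vanishing term. The agents' acceptance curves determine which welfare function is optimized, and power curves give $\alpha$-fairness (Theorem 4.3, Corollary 4.4).
2. With $n\ge4$ and separate learners for policies and gifts, the optimum is reached with vanishing net gifts (Theorem 4.5).
3. Among finite, memoryless, reward-blind schemes, the fairness guarantee is impossible without refusal. With balanced gifts, the linear regret bound is impossible for two agents (Theorems 4.6 and 4.7).

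## 2 Background and Related Works

**Partially Observable Markov Game.** There are $n$ agents, a horizon $H$, and finite sets of states $S$, observations and joint actions $A$. A *cell* is an element of $\Omega=\{1,\dots,H\}\times S\times A$. Agent $i$ has a private reward function $r^i\in[0,1]^\Omega$.

An episode defines a distribution $\hat d$ with mass $1/H$ on each visited cell, and agent $i$'s extrinsic return is $\langle r^i,\hat d\rangle$. A *plan* $\pi$ assigns each agent a deterministic map from its observation history to its actions. Let $d^\pi$ be the expectation of $\hat d$ when $\pi$ is followed. The convex hull $\mathcal D$ of these vectors describes all lotteries over plans. We write $V(d)=(\langle r^i,d\rangle)_{i}$.

**Fairness in Multi-Agent Systems.** As in [5], we evaluate extrinsic returns by $\alpha$-fairness [6]. We use the mean
$$M_\alpha(v)=\Big(\tfrac1n\sum_i (v^i)^{1-\alpha}\Big)^{1/(1-\alpha)},$$
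extended by continuity. It is the arithmetic mean at $\alpha=0$, the geometric mean at $\alpha=1$ and the minimum at $\alpha=\infty$.

**Gifting in Mixed-Motive Games.** Voluntary side payments need not be efficient, either between rational players [7] or between learners [8]. Liu, Farina and Ozdaglar [9] sustain the social optimum as one equilibrium with balanced transfers. They treat polymatrix games, and general finite games with a binding mediator. An outside principal can steer no-regret learners by paying them [10], even without knowing their utilities [11]. Scheid et al. [12] obtain efficiency for a one-directional externality between two bandit learners. Our guarantee covers all coarse correlated equilibria, uses a fixed rule and needs no outside payer.

**Mechanisms for Learning Agents.** Letting other agents set each agent's prices goes back to Hurwicz [13] and Walker [14], who implement Lindahl allocations in Nash equilibrium. Later mechanisms are stable under classes of adaptive dynamics [15, 16]. Two-agent obstructions are known for smooth balanced mechanisms [17]. Ours concerns regret and assumes no smoothness.

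Our positive proof is a primal–dual consensus argument. Its cancellation of transfers is the one behind zero-sum polymatrix games [18]. Weighting rewards by marginal utility at a running average is gradient scheduling [19], and certifying equilibrium bounds by duality follows [20]. What we add is a balanced rule in which the primal variables, the dual variables and the decision to comply all belong to self-interested learners, together with the two converses.

## 3 Methodology

### 3.1 Motivation: Hidden Externalities

Regret measures only the effect of an agent's own choices. Consider a one-step game with actions $C$ and $D$ and rewards
$$r^i(a)=\tfrac13\mathbf 1[a^i=D]+\tfrac{h}{n-1}\sum_{j\ne i}\mathbf 1[a^j=C].$$
Suppose that actions and gifts are chosen simultaneously and that the gifting rule does not read rewards. Then the equilibria do not depend on $h$. Yet the collective return is maximized by all-$D$ when $h=0$ and by all-$C$ when $h=2/3$.

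Agents therefore need some say over each other's actions. RinG gives each agent that say in one episode and uses gifts to make the resulting episodes agree.

### 3.2 Problem Statement

Training proceeds in rounds $t=1,\dots,T$. Agent $i$ gives a total $g_t^{i,-i}$, receives a total $g_t^{-i,i}$ and has an acceptance weight $w_t^i\in(0,1]$. We use the shaped reward of [5], summed over a round:
$$r_t^{i,\mathrm{ext}}-g_t^{i,-i}+w_t^i\,g_t^{-i,i}.\tag{1}$$
We seek a fixed, reward-blind gifting rule and a local rule for $w_t^i$ under which small regret implies nearly optimal extrinsic returns.

### 3.3 Ring Gifting with Refusal

Indices are taken modulo $n\ge3$. Fix $\Lambda\ge1$, and put $L=n\Lambda$ and $F=9L$.

**Hosts and Guests.** A round has $n$ independent episodes. Agent $e$ *hosts* episode $e$: it announces a plan $\pi^e$ and plays its own part of it. The other agents are *guests* and choose their actions freely.

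Consider the first step of the episode at which some guest departs from the plan. Every guest that departs at that step is *fined* and owes $F$ to each other agent. No later fines apply in that episode.

**Gift Tables.** Each agent $k$ also chooses a table $p^k\in\{0,1\}^\Omega$. With $\hat d^e$ the distribution of episode $e$, let
$$\Delta^k=\langle p^k,\hat d^{k+1}-\hat d^{k+2}\rangle .$$
The net gift of agent $i$ is
$$\tau^i=\text{net fines received}+L\cdot\begin{cases}\Delta^{i-1}+\Delta^{i-2}-\Delta^i-\Delta^{i+1},&n\ge4,\\ \langle p^{i-1}-p^{i-2},\hat d^i\rangle-\Delta^i,&n=3.\end{cases}\tag{2}$$
In both cases $\sum_i\tau^i=0$. Apart from fines, agent $i$'s own episode enters only through $L\langle p^{i-1}-p^{i-2},\hat d^i\rangle$. Its own table enters only through $-L\Delta^i$.

These amounts are paid as nonnegative gifts from a fixed budget $B=20n^2L$. Agent $k$ gives agent $i\neq k$ the amount
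$$g^{k,i}=\frac{B}{n-1}+\frac{(n-1)\tau^i+\tau^k}{n(n-2)} .$$
This is nonnegative because $|\tau^j|\le10n^2L$ for all $j$. Summing gives $g^{i,-i}=B$ and $g^{-i,i}=B+\tau^i$.

**Refusal Weight Update.** Let $y_t^i$ be agent $i$'s realized return in the episode it hosts. Let $\bar y_t^i$ be the average of $y_1^i,\dots,y_t^i$, with $\bar y_0^i=1$. The agent has an *acceptance curve* $\psi^i$ and sets
$$w_t^i=\psi^i(\bar y_{t-1}^i).\tag{3}$$
As in AGiR, an agent that earns little refuses more.

**Learning.** A round strategy $\sigma^i$ consists of a plan, a table and a guest behavior. The guest behavior specifies a local policy for each other episode as a function of the plan announced there. Agents choose their round strategies simultaneously, possibly at random and using all past rounds.

Write $d^e(\sigma)$ and $\tau^i(\sigma)$ for expectations under a profile $\sigma$. Dividing the expectation of (1) by $w_t^i$ and dropping a constant gives
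$$u_t^i(\sigma)=\lambda_t^i\sum_e\langle r^i,d^e(\sigma)\rangle+\tau^i(\sigma),\qquad \lambda_t^i=1/w_t^i .$$
The average regret of agent $i$ is
$$\rho^i=\frac1T\max_{\sigma^i}\sum_{t=1}^T\big[u_t^i(\sigma^i,\sigma_t^{-i})-u_t^i(\sigma_t)\big].$$
The maximum is over strategies that always obey as a guest, so $\rho^i$ is at most the usual average external regret. The *policy regret* $\rho^i_{\rm pol}$ replaces only the plan and guest behavior. The *table regret* $\rho^i_{\rm tab}$ replaces only the table. Appendix A gives pseudo code.

## 4 Theoretical Analysis

We first analyze joint learning under RinG and then turn to limits on other schemes.

**Assumption 4.1 (Monitoring).** Plans are announced before their episodes. States, observations and actions are available to the gifting rule afterward, and the gifts it prescribes are paid.

**Assumption 4.2 (Acceptance curves).** Each $\psi^i:[0,1]\to[1/\Lambda,1]$ is nondecreasing, and $1/\psi^i$ is $K$-Lipschitz.

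The curves define a concave welfare function:
$$U^i(v)=\int_0^v\frac{ds}{\psi^i(s)},\qquad J(v)=\sum_iU^i(v^i),\qquad J^*=\max_{d\in\mathcal D}J(V(d)).$$
Let $\bar d=\frac1{nT}\sum_{t,e}d^e(\sigma_t)$. Then $\bar V=V(\bar d)$ lists the agents' expected extrinsic returns, averaged over all episodes. For $\delta\in(0,1)$, put
$$e_T=\frac{nK(1+\ln T)}{2T}+n\Lambda\sqrt{\frac{2\ln(4n/\delta)}{T}} .$$

**Theorem 4.3 (Optimality).** Let $n\ge3$, and let Assumptions 4.1 and 4.2 hold. For every game and all learning algorithms, with probability at least $1-\delta$,
$$J^*-J(\bar V)\le\sum_i\rho^i+e_T .$$
If nobody refuses ($\psi^i\equiv1$), the bound holds surely and without $e_T$. In that case every coarse correlated equilibrium of a round maximizes the collective return.

*Proof.* See Appendix B.1.

The comparison is with the global optimum. No potential, concavity or coverage condition is imposed on the game.

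**Corollary 4.4 ($\alpha$-Fairness).** In the setting of Theorem 4.3, let $0<\alpha<\infty$. Suppose that each agent has some plan giving it a return of at least $m>0$. Choose $0<\beta\le\frac12(m/n)^{\max\{1,1/\alpha\}}$, and set
$$\psi^i(v)=\max\{v,\beta\}^\alpha,\qquad\Lambda=\beta^{-\alpha},\qquad K=\alpha\beta^{-\alpha-1}.$$
If $v^*$ maximizes $M_\alpha$ over $V(\mathcal D)$, then with probability at least $1-\delta$,
$$\|\bar V-v^*\|_2^2\le\frac8\alpha\Big(\sum_i\rho^i+e_T\Big).$$

*Proof.* See Appendix B.2.

Any division of labor that persists is thus one whose returns are $\alpha$-fair. We next show that it need not be financed by other agents.

**Theorem 4.5 (Vanishing Net Gifts).** Let $n\ge4$, let Assumptions 4.1 and 4.2 hold, and put
$$E=\sum_i\big[(\rho^i_{\rm pol})^++(\rho^i_{\rm tab})^+\big]+e_T .$$
With probability at least $1-\delta$,
$$J^*-J(\bar V)\le E\qquad\text{and}\qquad\Big|\frac1T\sum_t\tau^i(\sigma_t)\Big|\le13E\quad\text{for every }i .$$

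*Proof.* See Appendix B.3.

For the converses, one-step games suffice. Let $X$ be a finite set of outcomes. A *game* is a profile of rewards $r^i\in[0,1]^X$.

A *scheme* gives each agent a finite strategy set. It maps each strategy profile to a lottery $z$ on $X$ and to net gifts $\tau^i$, without reference to the rewards. It is *balanced* if the net gifts always sum to zero. Strategies may encode any finite negotiation, and gifts may be arbitrarily large. Without refusal, agent $i$'s payoff is $\langle r^i,z\rangle+\tau^i$.

A *$\rho$-equilibrium* is a distribution over profiles at which no agent gains more than $\rho$ by switching to a fixed strategy. Repeated play according to it has average regret at most $\rho+o(1)$. Any guarantee based on regret alone must therefore cover it.

**Theorem 4.6 (Gifts without Refusal).** Let $n\ge2$ and $0<\alpha\le\infty$. There is $c=c(n,\alpha)>0$ such that the following holds for every scheme, balanced or not.

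(A) For $X=\{1,\dots,n\}$, some game has a $0$-equilibrium achieving at most a fraction $1-c$ of the optimal $M_\alpha$. If $\alpha>1$, this fraction can be made at most $1/n+\varepsilon$ for any $\varepsilon>0$.

(B) Suppose that $X$ also contains an outcome known to give everyone zero. For every $\rho\in(0,1]$, some game has a $\rho$-equilibrium achieving at most a fraction $1-c\sqrt\rho$.

*Proof.* See Appendix B.4.

The bound $1/n$ is tight. Letting a uniformly random agent choose the outcome attains it with no gifts at all. Part (A) holds because regret ignores the level of an agent's rewards, which refusal can see. Part (B) shows that supplying a known zero level does not restore a linear bound.

**Theorem 4.7 (Two Agents).** Let $n=2$ and $|X|=2$, without refusal. For every balanced scheme and every $\rho>0$, some game has a $\rho$-equilibrium whose collective return is below the optimum by at least
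$$\min\{1/1300,\ \sqrt\rho/41\}.$$
Moreover, every balanced scheme has a suboptimal $0$-equilibrium in some game.

*Proof.* See Appendix B.5.

For $n\ge3$, RinG with payoffs divided by $n$ is a balanced scheme, and its loss at a $\rho$-equilibrium is at most $n^2\rho$. Hence balanced schemes can bound the loss in all games linearly in regret exactly when a multi-agent system has at least three agents.

## 5 Conclusion

With three or more agents and the monitoring of Assumption 4.1, a reward-blind gifting rule turns individual no-regret learning into global optimization. Refusal selects the objective: the curve $\psi$ contributes the welfare term $\int dv/\psi(v)$. Among memoryless reward-blind schemes, these guarantees need both refusal and a third agent. Appendix C discusses the limitations.

## A Pseudo Code

In round $t$, each agent $i$ does the following.

1. Set $w_t^i=\psi^i(\bar y_{t-1}^i)$.
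2. Choose a plan, a table and a guest behavior.
3. Host episode $i$ and play as a guest in the other episodes.
4. Exchange the gifts determined by (2).
5. Update its learners with the shaped reward (1), divided by $w_t^i$.
6. Update $\bar y_t^i$.

## B Proofs for Theoretical Analysis

### B.1 Proof for Theorem 4.3

Fix $d^*\in\mathcal D$ attaining $J^*$, and a lottery over plans that generates it. Below, $\Delta^k$ denotes its expectation under the current profile. Let $Q^e$ be the expected number of agents fined in episode $e$, and let $Q=\sum_eQ^e$.

**Step 1: Policy deviations.** Fix a round and omit $t$. Apart from fines, agent $i$'s payoff is $\sum_e\langle c^{i,e},d^e\rangle$. Here $c^{i,e}$ is $\lambda^ir^i$ plus $L$ times a signed sum of at most two tables. Its entries therefore lie in an interval of length $\Lambda+2L\le3L$. In particular,
$$c^{i,i}=\lambda^ir^i+L(p^{i-1}-p^{i-2}).$$

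Let agent $i$ switch to the optimal lottery as a host and to obedience as a guest. We bound its gain episode by episode, coupling runs through the environment's randomness.

*Own episode.* The new run coincides with a fully obedient run unless someone is fined. In that event the host loses at most $3L$ relative to the obedient run, and it collects at least $F\ge3L$. Its new expected payoff is thus at least $\langle c^{i,i},d^*\rangle$. Its old payoff was $\langle c^{i,i},d^i\rangle+FQ^i$.

*Episode $e\ne i$.* If nobody was fined in the old run, the new run is identical. Otherwise, the two runs have the same history when the first departure occurs, and the other agents act identically at that step. Every other agent that was fined is therefore still fined.

So agent $i$ loses no fine income, and it loses at most $3L$ otherwise. It saves $(n-1)F$ if it was itself fined. Let $q^{i,e}$ be the probability of that event.

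The total gain is at least
$$\gamma^i:=\langle c^{i,i},d^*-d^i\rangle-FQ^i+\sum_{e\ne i}\big[(n-1)Fq^{i,e}-3LQ^e\big].$$
This bound does not involve $p^i$, so it remains valid if agent $i$ first changes its table.

We now sum over $i$. Around the ring,
$$\sum_i\langle p^{i-1}-p^{i-2},d^*\rangle=0,\qquad\sum_i\langle p^{i-1}-p^{i-2},d^i\rangle=\sum_k\Delta^k .$$
Since $\sum_{i\ne e}q^{i,e}=Q^e$, the coefficient of $Q$ is
$$(n-2)F-3(n-1)L=(6n-15)L\ge nL .$$
Hence
$$\sum_i\gamma^i\ge\sum_i\lambda^i\langle r^i,d^*-d^i\rangle-L\sum_k\Delta^k+nLQ.\tag{4}$$

**Step 2: Table deviations.** Bars denote averages over rounds. Put
$$D^k=\sum_{\omega\in\Omega}\big(\bar d^{k+2}(\omega)-\bar d^{k+1}(\omega)\big)^+,\qquad D=\sum_kD^k .$$
Thus $D^k$ is the total variation distance between $\bar d^{k+1}$ and $\bar d^{k+2}$. Agent $k$'s best fixed table is the indicator of the cells where $\bar d^{k+2}>\bar d^{k+1}$, so
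$$\rho^k_{\rm tab}=L(\bar\Delta^k+D^k).\tag{5}$$
A best fixed plan does at least as well as a lottery, so $\rho^i_{\rm pol}\ge\bar\gamma^i$. Changing the table first and the policy second gives
$$\rho^i\ge\bar\gamma^i+\rho^i_{\rm tab}.\tag{6}$$

**Step 3: Refusal.** Fix an agent and omit its index. The function $U$ is concave, its derivative is $K$-Lipschitz, and $\lambda_t=U'(\bar y_{t-1})$. Since $\bar y_t-\bar y_{t-1}=(y_t-\bar y_{t-1})/t$, for every $v\in[0,1]$ we have
$$\begin{aligned}tU(\bar y_t)-(t-1)U(\bar y_{t-1})&\ge U(\bar y_{t-1})+\lambda_t(y_t-\bar y_{t-1})-\frac K{2t}\\&\ge U(v)+\lambda_t(y_t-v)-\frac K{2t}.\end{aligned}$$
Summing over $t$ gives
$$\frac1T\sum_t\lambda_t(v-y_t)\ge U(v)-U(\bar y_T)-\frac{K(1+\ln T)}{2T}.$$

The variables $\xi_t^i=y_t^i-\langle r^i,d_t^i\rangle$ have mean zero given the past and $\sigma_t$, and they lie in intervals of length one. We apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-\delta$, every $i$ satisfies
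$$\Big|\frac1T\sum_t\xi_t^i\Big|\le\zeta,\qquad\Big|\frac1T\sum_t\lambda_t^i\xi_t^i\Big|\le\Lambda\zeta,\qquad\zeta=\sqrt{\frac{\ln(4n/\delta)}{2T}}.$$
Take $v=\langle r^i,d^*\rangle$ and use that $U^i$ is $\Lambda$-Lipschitz. On this event,
$$\frac1T\sum_{t,i}\lambda_t^i\langle r^i,d^*-d_t^i\rangle\ge J^*-\sum_iU^i(\langle r^i,\bar d^i\rangle)-e_T.\tag{7}$$

**Step 4: Agreement.** Two disjoint arcs of the ring join any two hosts. So $\bar d^i$ and $\bar d^j$ are within total variation distance $D/2$, and $|\langle r^i,\bar d^i-\bar d\rangle|\le D/2$. Since $L=n\Lambda$,
$$\sum_iU^i(\langle r^i,\bar d^i\rangle)\le J(\bar V)+LD/2 .$$
Combining this with (4), (5) and (7) gives
$$\big[J^*-J(\bar V)\big]+\frac L2D+nL\bar Q\le\sum_i(\bar\gamma^i+\rho^i_{\rm tab})+e_T.\tag{8}$$
The theorem's inequality now follows from (6).

If $\psi^i\equiv1$, then $U^i(v)=v$, and (7) is an identity without $e_T$. The argument then applies with any distribution over profiles in place of the time average. At a coarse correlated equilibrium every $\rho^i\le0$, which proves the last claim. ∎

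### B.2 Proof for Corollary 4.4

Some feasible vector is strictly positive, and the marginal utility $v^{-\alpha}$ is infinite at zero. Hence $v^*$ is strictly positive. It satisfies
$$\sum_j(v^{*j})^{-\alpha}(v^j-v^{*j})\le0\qquad\text{for all }v\in V(\mathcal D).\tag{9}$$
Let $i$ minimize $v^{*i}$, and take $v$ with $v^i\ge m$. Then
$$m\,(v^{*i})^{-\alpha}\le\sum_j(v^{*j})^{1-\alpha}.$$
The right side is at most $n(v^{*i})^{1-\alpha}$ if $\alpha\ge1$, and at most $n$ if $\alpha\le1$. In both cases $v^{*i}\ge2\beta$.

Thus (9) is also the first-order condition for $J$, and $J^*=J(v^*)$. It further gives
$$J^*-J(v)\ge\sum_j\big[U^j(v^{*j})+(U^j)'(v^{*j})(v^j-v^{*j})-U^j(v^j)\big].$$
Each bracket is convex in $v^j$ with minimum zero at $v^{*j}$. It is therefore at least its value at the midpoint $(v^j+v^{*j})/2\ge\beta$. On $(\beta,1]$ we have $(U^j)''\le-\alpha$, so the bracket is at least $\alpha(v^j-v^{*j})^2/8$. Theorem 4.3 completes the proof. ∎

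### B.3 Proof for Theorem 4.5

Whether or not the guests obey, every episode is played by some profile of local policies. Hence $\bar d\in\mathcal D$, and all three terms on the left of (8) are nonnegative.

Since $\bar\gamma^i\le\rho^i_{\rm pol}$, the right side of (8) is at most $E$. Therefore
$$J^*-J(\bar V)\le E,\qquad LD\le2E,\qquad nL\bar Q\le E .$$
Inequality (8) also gives $-\sum_k\rho^k_{\rm tab}\le\sum_i(\rho^i_{\rm pol})^++e_T$. Consequently,
$$\sum_k|\rho^k_{\rm tab}|=2\sum_k(\rho^k_{\rm tab})^+-\sum_k\rho^k_{\rm tab}\le2E .$$
By (5), $L\sum_k|\bar\Delta^k|\le2E+LD\le4E$.

For $n\ge4$, the four indices in (2) are distinct. The table terms thus contribute at most $4E$ to $|\bar\tau^i|$. Fines contribute at most $(n-1)F\bar Q\le9E$. ∎

### B.4 Proof for Theorem 4.6

Call the zero outcome $0$; in part (A) it is absent. For $\kappa\in(0,1/2)$, let $\Gamma_0$ be the game with $r^j(x)=\kappa\mathbf 1[x=j]$. Obtain $\Gamma_i$ by adding $(1-\kappa)\mathbf 1[x\ne0]$ to the reward of every agent $j\ne i$.

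**Step 1: Loss in $\Gamma_i$.** Take $\kappa=1/3$. Outcome $i$ gives agent $i$ the return $1/3$ and everyone else $2/3$.

For finite $\alpha$, moving probability from outcome $i$ to an outcome $j\ne0$ changes $M_\alpha$ at a rate that is a positive multiple of $(2/3)^{-\alpha}-(1/3)^{-\alpha}<0$. Moving it to outcome $0$ also has a negative rate. By concavity, outcome $i$ is optimal, and there is $c_0=c_0(n,\alpha)\in(0,1]$ such that
$$\text{the relative loss of a lottery }z\text{ is at least }c_0(1-z_i).\tag{10}$$
For $\alpha=\infty$, this holds with $c_0=1$. Put $c=c_0/2$.

**Step 2: Part (A).** Take a mixed Nash equilibrium of the scheme in $\Gamma_0$, and choose $i$ with $z_i\le1/n$. The game $\Gamma_i$ differs only by additive constants, so this profile remains an equilibrium. By (10), its relative loss is at least $c$.

For $\alpha>1$, repeat the argument with small $\kappa$, and put $a=1-\alpha<0$. The equilibrium has $M_\alpha\le n^{-1/a}\kappa/n$. Outcome $i$ has
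$$M_\alpha=n^{-1/a}\big(\kappa^a+(n-1)(1-\kappa)^a\big)^{1/a}=n^{-1/a}\kappa\,(1+o(1))$$
as $\kappa\to0$. The ratio is at most $1/n+o(1)$. For $\alpha=\infty$, it is at most $1/n$ directly.

**Step 3: Part (B).** Let $\kappa=1/3$, and let $\varepsilon$ be the largest relative loss of a $\rho$-equilibrium in $\Gamma_0,\dots,\Gamma_n$. Take a Nash equilibrium $\sigma$ in $\Gamma_0$. There $M_\alpha\le\kappa(1-z_0)/n$ and the optimum is $\kappa/n$, so $z_0\le\varepsilon$.

Choose $i\ge1$ with $z_i\le1/n$. In $\Gamma_i$, a deviation raises the added reward by at most $z_0$. So $\sigma$ is an $\varepsilon$-equilibrium there.

Play $\sigma$ with probability $b=\min\{1,\rho/\varepsilon\}$, where $b=1$ if $\varepsilon=0$. Otherwise play a Nash equilibrium of $\Gamma_i$. The mixture is a $\rho$-equilibrium with $1-z_i\ge b/2$. By (10), $\varepsilon\ge cb$, which implies $\varepsilon\ge c\sqrt\rho$. ∎

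### B.5 Proof for Theorem 4.7

Multiply all payoffs, and $\rho$, by $7$. Let $z$ be the probability of outcome $1$, and let $t$ be the net gift from agent 1 to agent 2. For $v,c\in\{0,\dots,7\}$, the game $(v,c)$ has payoffs
$$u_1=vz-t,\qquad u_2=t-cz$$
up to constants. Its loss is $\ell=(v-c)^+-(v-c)z$.

Let $\varepsilon$ be the largest loss of a $\rho$-equilibrium in these games. We may assume $\varepsilon\le1/3$. Put $\chi=\varepsilon^2/\rho$. For the last claim of the theorem, suppose instead that $\rho=\varepsilon=0$, and put $\chi=0$.

Fix a Nash equilibrium $\sigma^{vc}$ of each game, with expected values $z^{vc}$ and $t^{vc}$. We show that the gift must stay nearly constant across certain games, and also that it must vary across them.

**Step 1: A dual certificate.** Work in the game $(6,1)$, where $u_1+u_2=5z$. Maximizing $\ell$ over $\rho$-equilibria is a feasible linear program with value at most $\varepsilon$.

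Duality gives numbers $\theta_1,\theta_2\ge0$ and mixed strategies $s_1,s_2$ such that every profile $x$, pure or mixed, satisfies
$$\theta_1G_1(x)+\theta_2G_2(x)\ge\ell(x)-\varepsilon+\rho(\theta_1+\theta_2),\tag{11}$$
where $G_i(x)=u_i(s_i,x_{-i})-u_i(x)$. Taking $x=s$ yields
$$\ell(s)\le\varepsilon,\qquad\varepsilon(\theta_1+\theta_2)\le\chi .$$

For $\sigma=\sigma^{vc}$, the equilibrium conditions in $(v,c)$ give
$$G_1(\sigma)\le(6-v)\big(z(s_1,\sigma_2)-z(\sigma)\big),\qquad G_2(\sigma)\le(c-1)\big(z(\sigma_1,s_2)-z(\sigma)\big).\tag{12}$$
At $\sigma^{67}$ we have $z\le\varepsilon$, $G_1\le0$ and $G_2\le6$. Then (11) gives $6\theta_2\ge5-6\varepsilon$, so $\theta_2\ge1/2$. Likewise, $\sigma^{01}$ gives $\theta_1\ge1/2$.

**Step 2: The gift is nearly constant.** Let $\sigma$ be $\sigma^{32}$ or $\sigma^{54}$, so that $z(\sigma)\ge1-\varepsilon$. Put
$$a_1=1-z(s_1,\sigma_2),\qquad a_2=1-z(\sigma_1,s_2).$$
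The factors in (12) are $1$ and $3$ in some order, so $G_i(\sigma)\le3\varepsilon-a_i$. By (11), $\theta_1a_1+\theta_2a_2\le\varepsilon+3\chi$. Hence
$$a_1,a_2\le\eta:=2\varepsilon+6\chi .$$

At $x=(s_1,\sigma_2)$ we have $G_1=0$, so (11) gives $u_2(s)\ge u_2(s_1,\sigma_2)-2\varepsilon$. Therefore
$$u_1(s)\le5-u_2(s)\le5a_1+u_1(s_1,\sigma_2)+2\varepsilon\le u_1(\sigma)+5\eta+5\varepsilon .$$
The same bound holds for agent 2. Since $u_1(s)+u_2(s)\ge5-\varepsilon$ and $u_1(\sigma)+u_2(\sigma)\le5$, we obtain
$$|u_1(\sigma)-u_1(s)|\le5\eta+6\varepsilon .$$
This holds for both choices of $\sigma$ with the same $s$. Using $t=6z-u_1$,
$$|t^{54}-t^{32}|\le10\eta+18\varepsilon.\tag{13}$$

Now replace $(z,t)$ by $(1-z,\ t-7z)$. Up to constants, the game $(v,c)$ of the new scheme is the game $(7-v,7-c)$ of the old one. The new scheme thus satisfies the same hypothesis. Applying (13) to it and using $z^{23},z^{45}\le\varepsilon$ gives
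$$|t^{45}-t^{23}|\le10\eta+25\varepsilon.\tag{14}$$

**Step 3: The gift must vary.** Consider $x=(\sigma_1^{54},\sigma_2^{45})$. It is a deviation by agent 1 from $\sigma^{45}$ and by agent 2 from $\sigma^{54}$. Thus
$$4z(x)-t(x)\le4z^{45}-t^{45},\qquad t(x)-4z(x)\le t^{54}-4z^{54}.$$
Adding gives $t^{54}-t^{45}\ge4(z^{54}-z^{45})\ge4-8\varepsilon$.

Similarly, $x=(\sigma_1^{23},\sigma_2^{32})$ satisfies
$$3z(x)-t(x)\le3z^{32}-t^{32},\qquad t(x)-3z(x)\le t^{23}-3z^{23}.$$
Adding gives $t^{32}-t^{23}\le3$.

Together with (13) and (14), these bounds imply
$$1\le20\eta+51\varepsilon=91\varepsilon+120\chi .$$
This is impossible when $\varepsilon=\chi=0$. For $\rho>0$, it forces $\varepsilon\ge1/182$ or $\varepsilon^2\ge\rho/240$. In the original units, the loss is at least $\min\{1/1274,\sqrt{\rho/1680}\}$, which implies the stated bound. ∎

### B.6 Bridging Theory and Practice

**Available learners.** Suppose that the game is fully observed and that guests obey. The host then faces an adversarial episodic MDP over joint actions, with rewards $\lambda_t^ir^i+L(p_t^{i-1}-p_t^{i-2})$. Bandit algorithms with $\tilde O(\sqrt T)$ regret apply if the host is told the table entries on the cells it visits [21]. Choosing a table is a two-action problem in each cell. With such learners, Theorems 4.3 and 4.5 give the rate $\tilde O(T^{-1/2})$.

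**Unnormalized rewards.** The division by $w_t^i$ is unnecessary if a learner has regret at most $R_T\ge0$ for (1) on every interval of rounds. To see this, write $\lambda_t=\int_0^\Lambda\mathbf 1[\lambda_t>s]\,ds$. Let $N(s)$ be the number of maximal intervals in $\{t:\lambda_t>s\}$. Then
$$\int_0^\Lambda N(s)\,ds=\lambda_1+\sum_{t<T}(\lambda_{t+1}-\lambda_t)^+\le\Lambda+K(1+\ln T).$$
Hence $\rho^i\le(\Lambda+K(1+\ln T))R_T/T$.

## C Limitations and Future Work

First, RinG uses announcements and binding gifts, which the setting of [5] excludes. Section 3.1 shows why reward-blind gifts alone need more than simultaneous moves. Our theorems use the shaped reward of [5], but they do not analyze its particular weight update or its base gifting methods.

Second, the acceptance curves are prescribed. An agent may gain by adopting a lower curve, and external regret does not address collusion or far-sighted manipulation.

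Third, the guarantees concern time averages. Theorem 4.5 bounds net gifts, while gross gifts remain large. Tables grow with the joint action space, and $\Lambda=\beta^{-\alpha}$ grows quickly with $\alpha$.

Finally, the converses do not cover schemes that read rewards or change between rounds. We also do not know whether the exponent $1/2$ in Theorem 4.7 can be attained.
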